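\documentclass[conference,letterpaper,10pt]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Near-Optimal Spectral Bounds for Entanglement\\ on the Majorization Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bipartite quantum state is entangled whenever its local spectrum $\bp$ fails to majorize its global spectrum $\bq$. This criterion of Nielsen and Kempe does not say how much entanglement is present. In this work, we show that the guaranteed amount is governed by the Shannon entropy on the majorization lattice. For every finite-dimensional state, we prove that the entanglement cost, and even the regularized relative entropy of entanglement, is at least $H(\bp)-H(\bp\vee\bq)$. This bound is positive exactly when the criterion is violated, and it is strictly larger than the coherent information $H(\bp)-H(\bq)$ whenever the spectra are incomparable. When the dimension of the second system is unrestricted, we show that no bound in terms of $\bp$ and $\bq$ can exceed it by more than two bits. In the same setting, the least relative entropy of entanglement lies between $H(\bp)-H(\bp\vee\bq)$ and $H(\bp\wedge\bq)-H(\bq)$, the two sides of the supermodularity inequality. Finally, we extend the hashing inequality to the lattice: with two-way classical communication, entanglement can be distilled at the rate $H(\bp)-H(\bp\vee\bq)-O(\log\log d)$, where $d$ is the dimension of the first system.
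\end{abstract}

\section{Introduction}

Majorization~\cite{marshall} orders probability distributions by how concentrated they are. Applied to spectra, it is one of the basic tools of entanglement theory. It decides which pure states can be converted into which by local operations and classical communication (LOCC)~\cite{nielsen}. For mixed states, Nielsen and Kempe~\cite{nk} showed that the spectrum $\bq$ of a separable state $\rho_{AB}$ is majorized by the spectrum $\bp$ of $\rho_A$, and Hiroshima~\cite{hiroshima} showed that a state which violates this relation is distillable. Both results are qualitative.
\smallbreak
The standard quantitative bound is the coherent information $S(\rho_A)-S(\rho_{AB})=H(\bp)-H(\bq)$. It is a lower bound on the relative entropy of entanglement~\cite{pvp}, on the squashed entanglement~\cite{carlenlieb} and, by the hashing inequality~\cite{dw}, on the distillable entanglement. It can, however, be negative when majorization is violated by a wide margin. The local and global purities bound the concurrence~\cite{mb}. Lower bounds on the entanglement cost have also been obtained by semidefinite programming~\cite{wangduan,lamiregula,wjz}. These can be strong for a given state, but they are not functions of the spectra. This leaves a natural question: \emph{how much entanglement do the local and global spectra guarantee?}
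\smallbreak
We answer it using the lattice structure of majorization~\cite{bapat}. Cicalese and Vaccaro~\cite{cv} proved the supermodularity inequality
\begin{align}\label{eq:supermod}
H(\bp)-H(\bp\vee\bq)\ \le\ H(\bp\wedge\bq)-H(\bq),
\end{align}
and proposed lattice counterparts of the usual information measures. Their work led to an entropic distance~\cite{cgv13} and to bounds for minimum entropy couplings~\cite{cgv19}. Recently, Yadav and Shkel~\cite{ys} extended supermodularity to R\'enyi entropies of order at least one and to Tsallis entropies, related the lattice to the comonotone coupling, and pointed to quantum information as a possible area of application. Further extensions appear in~\cite{stevins,bruno,hkd}. We show that the two sides of~\eqref{eq:supermod} enclose the least entanglement compatible with the spectra $\bp$ and $\bq$.

\subsection{Our Contributions}
All systems are finite-dimensional. Let $\bp$ and $\bq$ be the spectra of $\rho_A$ and $\rho_{AB}$, and let $\delta(\bp,\bq)\triangleq H(\bp)-H(\bp\vee\bq)$.

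\smallbreak
\noindent $\bullet$ \textbf{A lower bound on entanglement cost. }
We prove that the regularized relative entropy of entanglement, and hence the entanglement cost, is at least $\delta(\bp,\bq)$, with no error term (Theorem~\ref{thm:cost}). This one inequality contains the Nielsen--Kempe criterion and the bound of~\cite{pvp}. For isotropic states it gives the exact value found by Rains~\cite{rains}.

\smallbreak
\noindent $\bullet$ \textbf{Optimality. }
For every $\bp$ and $\bq$, and a large enough system $B$, we construct a state with these spectra whose entanglement of formation is at most $\delta(\bp,\bq)+2$ bits. We construct another whose relative entropy of entanglement is at most $H(\bp\wedge\bq)-H(\bq)$ (Theorem~\ref{thm:opt}).

\smallbreak
\noindent $\bullet$ \textbf{A hashing inequality on the lattice. }
We give a two-way protocol that distills at least $\delta(\bp,\bq)-6\log\log(4d)-10$ ebits per copy, where $d=\dim A$ (Theorem~\ref{thm:hash}). The gain over the coherent information can be of order $\log d$. For isotropic states, a gain of this order was obtained earlier by Vollbrecht and Wolf~\cite{vw}.

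\smallbreak
\noindent $\bullet$ \textbf{Bounds on correlations. }
We refine the Araki--Lieb inequality~\cite{al} by lattice terms, and we bound the classical correlation of a state by the entropy of the least upper bound of its two local spectra (Theorem~\ref{thm:al}).

\section{Notations and Preliminaries}

We write $\cP_n$ for the set of probability mass functions (PMFs) of length $n$ with non-increasing masses. PMFs of different lengths are padded with zeros. For $\bp,\bq\in\cP_n$, let $P_k\triangleq\sum_{i\le k}p_i$ and $Q_k\triangleq\sum_{i\le k}q_i$, with $P_0=Q_0=0$. The \emph{comonotone coupling} $\pi_c(\bp,\bq)$ assigns to $(i,j)$ the length of $(P_{i-1},P_i]\cap(Q_{j-1},Q_j]$. The symbol $\log$ denotes the base-two logarithm, $H$ the Shannon entropy, and $h$ the binary entropy. For a real number or a Hermitian operator, $[\,\cdot\,]_+$ is the positive part.

For a state $\omega$, let $\lambda(\omega)$ be its ordered spectrum, $S(\omega)\triangleq H(\lambda(\omega))$, and $D(\omega\|\sigma)\triangleq\Tr\omega(\log\omega-\log\sigma)$. For an operator $Y$ on $AB$, let $Y_A\triangleq\Tr_BY$, and let $Y^\Gamma$ be its partial transpose on $B$. When an operator $K$ on $A$ is combined with operators on $AB$, it stands for $K\otimes I$. A state $\rho$ on $AB$ \emph{has spectra} $(\bp,\bq)$ if $\lambda(\rho_A)=\bp$ and $\lambda(\rho)=\bq$.

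\begin{definition}[Entanglement measures]
The relative entropy of entanglement and the entanglement of formation are
\begin{align}
E_R(\rho)\triangleq\min_{\sigma\ \mathrm{separable}}D(\rho\|\sigma),\qquad
E_F(\rho)\triangleq\min_{\rho=\sum_kr_k\psi^k}\ \sum_kr_kS(\psi^k_A),
\end{align}
where the second minimum is over decompositions into pure states. Further,
\begin{align}
E_R^\infty(\rho)\triangleq\inf_{m\ge1}\frac1mE_R(\rho^{\otimes m}),\qquad
E_C(\rho)\triangleq\inf_{m\ge1}\frac1mE_F(\rho^{\otimes m}).
\end{align}
The quantity $E_C$ is the entanglement cost, the number of ebits per copy needed to prepare $\rho$ by LOCC~\cite{hht}. The distillable entanglement $E_D(\rho)$ is the supremum of the rates at which ebits can be extracted from copies of $\rho$ by two-way LOCC with vanishing error.
\end{definition}

These measures satisfy (see~\cite{hhhh})
\begin{align}\label{eq:chain}
E_D\le E_R^\infty\le E_C\le E_F\le\log\dim B,\qquad E_R^\infty\le E_R\le E_F .
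\end{align}
None of them changes when $A$ is replaced by the support of $\rho_A$, so we may assume $\rho_A>0$ when proving lower bounds.

\begin{definition}[Local protocol]
A local protocol is a finite sequence of measurements, each made on $A$ or on $B$, with finitely many outcomes and one Kraus operator per outcome. Outcomes are announced, and later measurements may depend on them. The protocol turns $\rho$ into an ensemble $\{r_x,\rho^x\}$ indexed by the transcript $x$.
\end{definition}

We use the following known results.
\begin{enumerate}[(i)]
\item \emph{Mixing}~\cite{nielsenmix}. If a state is a mixture $\omega=\sum_kr_k\omega^k$ of states, then
\begin{align}\label{eq:mix}
\bigoplus_kr_k\lambda(\omega^k)\ \preceq\ \lambda(\omega)\ \preceq\ \sum_kr_k\lambda(\omega^k),
\end{align}
where $\oplus$ is concatenation followed by sorting, and $\preceq$ is majorization (Definition~\ref{def:maj}).
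\item \emph{Schur--Horn}~\cite{marshall}. If $\bv\preceq\bq$ in $\cP_n$, then some positive semidefinite $n\times n$ matrix has diagonal $\bv$ and spectrum $\bq$.
\item \emph{Lieb's triple matrix inequality}~\cite{lieb}. For positive definite $\sigma,K,X$,
\begin{align}\label{eq:lieb}
\Tr\exp(\ln\sigma-\ln K+\ln X)\le\int_0^\infty\Tr\,\sigma(K+u)^{-1}X(K+u)^{-1}\,du .
\end{align}
\item \emph{Hashing}~\cite{dw} \emph{and monotonicity}~\cite{hhhh}. For every state and every local protocol,
\begin{align}\label{eq:hashing}
E_D(\rho)\ge S(\rho_A)-S(\rho),\qquad E_D(\rho)\ge\sum_xr_xE_D(\rho^x).
\end{align}
\end{enumerate}

\section{The Majorization Lattice}

This section recalls the lattice and collects the three properties of it that we need.

\begin{definition}[Majorization]\label{def:maj}
For $\bp,\bq\in\cP_n$, we write $\bp\preceq\bq$ if $P_k\le Q_k$ for all $k$. The Lorenz curve of $\bp$ is the linear interpolation of the points $(k,P_k)$, $0\le k\le n$.
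\end{definition}

The poset $(\cP_n,\preceq)$ is a lattice~\cite{bapat,cv}. The greatest lower bound $\bp\wedge\bq$ has partial sums $\min\{P_k,Q_k\}$. The Lorenz curve of the least upper bound $\bp\vee\bq$ is the least concave function above the Lorenz curves of $\bp$ and $\bq$. Shannon entropy is strictly Schur-concave: if $\bp\preceq\bq$ and $\bp\ne\bq$, then $H(\bp)>H(\bq)$.

\begin{remark}\label{rem:delta}
By strict Schur-concavity, $\delta(\bp,\bq)=H(\bp)-H(\bp\vee\bq)$ satisfies
\begin{align}
\delta(\bp,\bq)\ge[H(\bp)-H(\bq)]_+,
\end{align}
with equality if and only if $\bp$ and $\bq$ are comparable. Moreover, $\delta(\bp,\bq)=0$ if and only if $\bq\preceq\bp$.
\end{remark}

\begin{definition}[Excess function]
For $\bp\in\cP_n$ and $t>0$, let
\begin{align}
G_\bp(t)\triangleq\sum_i[p_i-t]_+=\max_{0\le k\le n}(P_k-kt).
\end{align}
\end{definition}

These functions are a classical way to test majorization~\cite{marshall}. They are convenient here because they turn the least upper bound into a pointwise maximum.

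\begin{lemma}\label{lem:integral}
For all $\bp,\bq\in\cP_n$, we have $G_{\bp\vee\bq}=\max\{G_\bp,G_\bq\}$, and
\begin{align}\label{eq:integral}
H(\bp)=\log e\int_0^1\big(1-t-G_\bp(t)\big)\frac{dt}{t},\qquad
\delta(\bp,\bq)=\log e\int_0^1\big[G_\bq(t)-G_\bp(t)\big]_+\frac{dt}{t}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:integral}.
\end{proof}

\begin{lemma}\label{lem:comonotone}
For all $\bp,\bq\in\cP_n$,
\begin{align}
H(\pi_c(\bp,\bq))+H(\bp\vee\bq)\le H(\bp)+H(\bq)+2 .
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:comonotone}.
\end{proof}

\begin{lemma}\label{lem:monotone}
Let a local protocol turn a state with spectra $(\bp,\bq)$ into an ensemble $\{r_x,\rho^x\}$, where $\rho^x$ has spectra $(\bp^x,\bq^x)$. Then
\begin{align}
\sum_xr_xH(\bp^x\vee\bq^x)\le H(\bp\vee\bq).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:monotone}.
\end{proof}

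\section{Entanglement Cost Bound}

The next theorem is our main result.

\begin{theorem}\label{thm:cost}
Every finite-dimensional bipartite state $\rho$ with spectra $(\bp,\bq)$ satisfies
\begin{align}\label{eq:main}
E_C(\rho)\ \ge\ E_R^\infty(\rho)\ \ge\ H(\bp)-H(\bp\vee\bq).
\end{align}
\end{theorem}

The right-hand side of~\eqref{eq:main} is not additive under tensor powers, so a bound on $E_R$ for one copy would not suffice. We instead construct a witness that tensorizes. The use of the partial transpose for this purpose follows~\cite{rains,wangduan}.

\begin{lemma}\label{lem:witness}
Let $X>0$ on $AB$ and $K>0$ on $A$ satisfy $-K\le X^\Gamma\le K$. Then every state $\rho$ on $AB$ satisfies
\begin{align}
E_R^\infty(\rho)\ge\Tr\rho\log X-\Tr\rho_A\log K .
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:witness}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The first inequality is part of~\eqref{eq:chain}. For the second, assume $\rho_A>0$. Fix $\epsilon\in(0,1)$, and let $w$ be the indicator function of $\{t\in[\epsilon,1]:G_\bq(t)>G_\bp(t)\}$. For $x\ge0$, define
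\begin{align}
W(x)\triangleq\int_0^xw(t)\,dt,\qquad
\xi(x)\triangleq\exp\int_0^xw(t)\frac{dt}t,\qquad
\eta(x)\triangleq\frac{x}{\xi(x)} .
\end{align}
Since $0\le w\le1$, we have $0\le W(x)\le x$ and $\xi\ge1$, and both $\xi$ and $\eta$ are non-decreasing. Also,
\begin{align}\label{eq:f}
x\ln\xi(x)-W(x)=\int_0^1w(t)[x-t]_+\frac{dt}t .
\end{align}

\noindent\textbf{(A scalar inequality).}
Fix $a>0$. The function $x\mapsto W(x)-\xi(x)\eta(a)$ is Lipschitz, and its derivative is $w(x)(1-\eta(a)/\eta(x))$ almost everywhere. It is therefore minimized at $x=a$, where it equals $W(a)-a$. Thus
\begin{align}\label{eq:young}
\xi(x)\eta(a)\le W(x)+a-W(a)\qquad(x\ge0,\ a>0).
\end{align}

\noindent\textbf{(An operator version).}
Define
\begin{align}
\tau\triangleq\eta(\rho_A)>0,\qquad N\triangleq\rho_A-W(\rho_A)\ge0,\qquad
Z\triangleq\big[\tau^{1/2}\xi(\rho)\tau^{1/2}-N\big]_+ .
\end{align}
Here $\tau$ and $N$ act on $A$, and $Z$ acts on $AB$. Although $\rho$ and $\rho_A$ need not commute, we claim that
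\begin{align}\label{eq:trZ}
\Tr Z\le\sum_jW(q_j).
\end{align}
Let $\Pi$ be the projector onto the support of $Z$, and let $k$ be its rank. Choose an orthonormal basis $v_1,\dots,v_k$ of this support that diagonalizes $\Pi\tau\Pi$, ordered so that the eigenvalues $\langle v_j|\tau|v_j\rangle$ are non-increasing. These are also the non-zero eigenvalues of $\tau^{1/2}\Pi\tau^{1/2}$. The ordered eigenvalues of $\xi(\rho)$ are $\xi(q_j)$. Hence von Neumann's trace inequality gives
\begin{align}
\Tr\,\xi(\rho)\,\tau^{1/2}\Pi\tau^{1/2}
\le\sum_{j=1}^k\xi(q_j)\langle v_j|\tau|v_j\rangle
\le\sum_{j=1}^k\big(W(q_j)+\langle v_j|N|v_j\rangle\big).
\end{align}
The last step uses $\xi(q_j)\tau\le W(q_j)I+N$, which is~\eqref{eq:young} applied to each eigenvalue of $\rho_A$. Subtracting $\Tr\Pi N$ from both sides proves~\eqref{eq:trZ}.

\smallbreak
\noindent\textbf{(The witness).}
Set
\begin{align}
X\triangleq\tau^{-1/2}(N+Z)\tau^{-1/2},\qquad K\triangleq\tau^{-1/2}(N+Z_A)\tau^{-1/2}.
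\end{align}
By the definition of $Z$, we have $X\ge\xi(\rho)\ge I$. The maps $Y\mapsto(\Tr Y)I\pm Y^{T}$ are completely positive, because their Choi matrices are the identity plus or minus the swap. Applying them to the $B$ part of $Z\ge0$ gives $-Z_A\le Z^\Gamma\le Z_A$. As $N\ge0$, it follows that $-K\le X^\Gamma\le K$. Tracing out $B$ in $X^\Gamma\le K$ and using $X\ge I$ shows that $K\ge I$. Thus Lemma~\ref{lem:witness} applies.

\smallbreak
\noindent\textbf{(The value of the witness).}
Operator monotonicity of the logarithm gives
\begin{align}\label{eq:valX}
\Tr\rho\ln X\ge\sum_jq_j\ln\xi(q_j).
\end{align}
Let $K_{ii}$ be the diagonal entries of $K$ in an eigenbasis of $\rho_A$. By~\eqref{eq:trZ}, with the traces of $\tau K$ and $N$ taken over $A$,
\begin{align}
\sum_i\eta(p_i)K_{ii}=\Tr\tau K=\Tr N+\Tr Z\le1-\sum_iW(p_i)+\sum_jW(q_j).
\end{align}
Jensen's inequality, followed by $\ln y\le y-1$ at $y=K_{ii}/\xi(p_i)$, now yields
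\begin{align}
\Tr\rho_A\ln K\le\sum_ip_i\ln K_{ii}
&\le\sum_i\big(p_i\ln\xi(p_i)+\eta(p_i)K_{ii}-p_i\big)\notag\\
&\le\sum_i\big(p_i\ln\xi(p_i)-W(p_i)\big)+\sum_jW(q_j).\label{eq:valK}
\end{align}
Subtract~\eqref{eq:valK} from~\eqref{eq:valX}. By Lemma~\ref{lem:witness} and~\eqref{eq:f},
\begin{align}
E_R^\infty(\rho)\ge\log e\int_0^1w(t)\big(G_\bq(t)-G_\bp(t)\big)\frac{dt}t
=\log e\int_\epsilon^1\big[G_\bq(t)-G_\bp(t)\big]_+\frac{dt}t .
\end{align}
As $\epsilon\to0$, the right-hand side tends to $\delta(\bp,\bq)$ by Lemma~\ref{lem:integral}.
\end{proof}

If $A$ is a qubit, then $\bp\vee\bq$ has at most two non-zero masses, and the larger one is $\max\{p_1,q_1\}$. Two eigenvalues then suffice.

\begin{corollary}
If $\dim A=2$ and $q_1\ge p_1$, then $E_C(\rho)\ge h(p_1)-h(q_1)$.
\end{corollary}

\begin{remark}\label{rem:iso}
The isotropic state on $\mathbb C^d\otimes\mathbb C^d$ with fidelity $F\ge1/d$ has uniform $\bp$, and $\bq$ consists of $F$ and $d^2-1$ equal masses. Hence $\bp\vee\bq$ consists of $F$ and $d-1$ equal masses, and
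\begin{align}
\delta(\bp,\bq)=\log d-h(F)-(1-F)\log(d-1).
\end{align}
This is Rains's formula for $E_R=E_R^\infty$~\cite{rains}, so the second inequality in~\eqref{eq:main} is an equality for these states. At $F=1/2$, the coherent information is negative, while $\delta(\bp,\bq)\ge\frac12\log d-1$.
\end{remark}

\section{Optimality Property}

\begin{definition}
For an entanglement measure $E$ and $\bp,\bq\in\cP_n$, let $\underline{E}(\bp,\bq)$ be the infimum of $E(\rho)$ over all finite-dimensional states with spectra $(\bp,\bq)$. The dimension of $B$ is unrestricted.
\end{definition}

Thus $\underline E$ is the best lower bound on $E$ that depends only on $\bp$ and $\bq$. The next theorem shows how close it is to $\delta$.

\begin{theorem}\label{thm:opt}
Let $\bp,\bq\in\cP_n$.
\begin{enumerate}[(a)]
\item For $E\in\{E_R^\infty,E_R,E_C,E_F\}$,
\begin{align}
H(\bp)-H(\bp\vee\bq)\ \le\ \underline E(\bp,\bq)\ \le\ H(\bp)-H(\bp\vee\bq)+2 .
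\end{align}
\item For $E\in\{E_R^\infty,E_R\}$,
\begin{align}\label{eq:sandwich}
H(\bp)-H(\bp\vee\bq)\ \le\ \underline E(\bp,\bq)\ \le\ H(\bp\wedge\bq)-H(\bq).
\end{align}
Both inequalities in~\eqref{eq:sandwich} are equalities when $\bp$ and $\bq$ are comparable.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:cost} and~\eqref{eq:chain}. For the upper bounds, it suffices to treat $E_F$ in (a) and $E_R$ in (b).

\smallbreak
\noindent\textbf{(Part (a)).}
Let $\pi=\pi_c(\bp,\bq)$, and define
\begin{align}
|\phi_j\rangle\triangleq\sum_i\sqrt{\pi(i,j)}\,|i\rangle_A|i,j\rangle_B,\qquad
\rho\triangleq\sum_j|\phi_j\rangle\langle\phi_j| .
\end{align}
The vectors $\phi_j$ are orthogonal with squared norms $q_j$, and $\rho_A=\sum_ip_i|i\rangle\langle i|$. So $\rho$ has spectra $(\bp,\bq)$. This decomposition and Lemma~\ref{lem:comonotone} give
\begin{align}
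E_F(\rho)\le H(\pi)-H(\bq)\le H(\bp)-H(\bp\vee\bq)+2 .
\end{align}

\noindent\textbf{(Part (b)).}
Let $\bv=\bp\wedge\bq$. By the Schur--Horn theorem, there are positive semidefinite matrices $C$ and $C'$, both with diagonal $\bv$, whose spectra are $\bq$ and $\bp$ respectively. Write $C'$ as the Gram matrix of vectors $\sqrt{v_k}\,|a_k\rangle$, where the $a_k\in\mathbb C^n$ are unit vectors. Then $\sum_kv_k|a_k\rangle\langle a_k|$ has spectrum $\bp$. The product vectors $|e_k\rangle\triangleq|a_k\rangle_A|k\rangle_B$ are orthonormal. Define
\begin{align}
\rho\triangleq\sum_{k,l}C_{kl}|e_k\rangle\langle e_l|,\qquad
\sigma\triangleq\sum_kv_k|e_k\rangle\langle e_k| .
\end{align}
Then $\lambda(\rho)=\bq$ and $\rho_A=\sum_kv_k|a_k\rangle\langle a_k|$, so $\rho$ has spectra $(\bp,\bq)$. Since $\sigma$ is separable,
\begin{align}
E_R(\rho)\le D(\rho\|\sigma)=H(\bp\wedge\bq)-H(\bq).
\end{align}
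If $\bp$ and $\bq$ are comparable, then $\{\bp\wedge\bq,\bp\vee\bq\}=\{\bp,\bq\}$, and the two ends of~\eqref{eq:sandwich} coincide.
\end{proof}

\begin{remark}
The proofs above do not use~\eqref{eq:supermod}. Thus~\eqref{eq:sandwich} recovers the supermodularity of Shannon entropy and places an operational quantity between its two sides.
\end{remark}

\begin{remark}
The R\'enyi entropy $H_\alpha$ is also supermodular for $\alpha>1$~\cite{ys}. Nevertheless, no order $\alpha\ne1$ can replace Shannon entropy in~\eqref{eq:main}, even up to an additive constant. To see this, let $\theta=1/\log n$. For $\alpha>1$, let $\bp\in\cP_n$ be uniform, and let $\bq$ consist of $\theta$ and $n-1$ equal masses. For $\alpha<1$, let $\bp$ consist of $1-\theta$ and $n-1$ equal masses, and let $\bq$ be deterministic. In both cases $\delta(\bp,\bq)\le2$, so $\underline{E_F}(\bp,\bq)\le4$, whereas $H_\alpha(\bp)-H_\alpha(\bp\vee\bq)\to\infty$ as $n\to\infty$.
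\end{remark}

\section{Hashing Property}

Theorem~\ref{thm:cost} bounds the entanglement that is needed to prepare a state. We now show that nearly the same amount can be extracted from it.

\begin{theorem}\label{thm:hash}
Let $\rho$ be a finite-dimensional bipartite state with spectra $(\bp,\bq)$, and let $d=\dim A$. Its two-way distillable entanglement satisfies
\begin{align}
E_D(\rho)\ \ge\ H(\bp)-H(\bp\vee\bq)-6\log\log(4d)-10 .
\end{align}
\end{theorem}

\begin{proof}
The protocol acts on each copy separately before hashing. Alice, who holds $A$, first makes her marginal flat. Bob applies a random unitary to $B$ and measures his qubits one at a time. Alice stops him as soon as she finds her system in an eigenspace where her conditional state has become much larger than it was. We show that stopping with $k$ qubits left yields, on average, coherent information close to $k$. Theorem~\ref{thm:cost} and Lemma~\ref{lem:monotone} then force the mean of $k$ to be at least about $\delta(\bp,\bq)$. The complete argument is in Appendix~\ref{app:hash}.
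\end{proof}

Together with Theorem~\ref{thm:opt}(a), this determines the best spectral bound for every measure between $E_D$ and $E_F$, up to a doubly logarithmic term.

\begin{corollary}
If $E_D\le E\le E_F$ and $\bp$ has at most $d$ non-zero masses, then
\begin{align}
-6\log\log(4d)-10\ \le\ \underline E(\bp,\bq)-\delta(\bp,\bq)\ \le\ 2 .
\end{align}
\end{corollary}

\begin{remark}
We have not optimized the constants, and Theorem~\ref{thm:hash} is useful only in large dimension. If $A$ consists of $\ell$ qubits, the loss is $O(\log\ell)$, while the gain over the coherent information can be linear in $\ell$ (Remark~\ref{rem:iso}).
\end{remark}

\section{Applications to Quantum Correlations}

The lattice also controls what can be inferred from the two \emph{local} spectra. Recall the distance of~\cite{cgv13},
\begin{align}
d_1(\ba,\bb)\triangleq H(\ba)+H(\bb)-2H(\ba\vee\bb)=\delta(\ba,\bb)+\delta(\bb,\ba).
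\end{align}
By Remark~\ref{rem:delta}, it is at least $|H(\ba)-H(\bb)|$, and it is strictly larger when $\ba$ and $\bb$ are incomparable.

\begin{theorem}\label{thm:al}
Let $\rho$ be a finite-dimensional state on $AB$, with $\ba=\lambda(\rho_A)$ and $\bb=\lambda(\rho_B)$.
\begin{enumerate}[(a)]
\item $E_F(\rho)\le H(\ba\vee\bb)$.
\item $S(\rho)\ge H(\ba\wedge\bb)-H(\ba\vee\bb)\ge d_1(\ba,\bb)$.
\item For every $m$, the outcome $Y$ of any measurement on the $B$ systems of $\rho^{\otimes m}$ has mutual information $I(Y;A^m)\le mH(\ba\vee\bb)$ with the $A$ systems.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho=\sum_kr_k\psi^k$ be a spectral decomposition, and let $\bs^k=\lambda(\psi^k_A)=\lambda(\psi^k_B)$. Applying~\eqref{eq:mix} to both marginals gives
\begin{align}
\bigoplus_kr_k\bs^k\ \preceq\ \ba\wedge\bb,\qquad \ba\vee\bb\ \preceq\ \sum_kr_k\bs^k .
\end{align}
By Schur-concavity and concavity of $H$,
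\begin{align}
H(\ba\wedge\bb)-S(\rho)\le\sum_kr_kH(\bs^k)\le H(\ba\vee\bb).
\end{align}
This proves (a) and the first inequality in (b). The second inequality in (b) is~\eqref{eq:supermod}.

For (c), we use the duality of Koashi and Winter~\cite{kw}. Purify $\rho$ by a system $C$, so that $\rho_{AC}$ has spectra $(\ba,\bb)$. Refining the measurement to rank one cannot decrease $I(Y;A^m)$, and a rank-one measurement decomposes $\rho_{AC}^{\otimes m}$ into pure states. Hence, by Theorem~\ref{thm:cost},
\begin{align*}
I(Y;A^m)\le mH(\ba)-E_F(\rho_{AC}^{\otimes m})\le m\big(H(\ba)-E_C(\rho_{AC})\big)\le mH(\ba\vee\bb).\tag*{\qedhere}
\end{align*}
\end{proof}

By Lemma~\ref{lem:comonotone}, the classical state given by $\pi_c(\ba,\bb)$ attains (c) to within two bits per copy. Part (b) strengthens the Araki--Lieb inequality $S(\rho)\ge|S(\rho_A)-S(\rho_B)|$. Part (a) and Theorem~\ref{thm:cost} refine the same inequality in a different way: with $\bq=\lambda(\rho)$,
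\begin{align}
S(\rho_A)-S(\rho)\ \le\ H(\ba)-H(\ba\vee\bq)\ \le\ E_C(\rho)\ \le\ H(\ba\vee\bb)\ \le\ S(\rho_B).
\end{align}

\section{Conclusion}
We showed that $H(\bp)-H(\bp\vee\bq)$ measures the entanglement guaranteed by a local spectrum $\bp$ and a global spectrum $\bq$. It is a lower bound on the entanglement cost, it is optimal to within two bits when the second system is unrestricted, and it can be distilled up to a doubly logarithmic loss. This gives the lattice entropies of Cicalese and Vaccaro an operational meaning, and it joins the majorization criterion and the coherent information in one inequality.
\smallbreak
Three questions remain. We do not know the exact value of $\underline{E_R}(\bp,\bq)$ for general incomparable spectra. We do not know whether the loss in Theorem~\ref{thm:hash} can be made constant. Finally, when the spectrum of $\rho_B$ is known as well, Theorem~\ref{thm:cost} can be applied to either side, but we have not determined the best bound that uses all three spectra.

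\appendix

\subsection{Proof of Lemma~\ref{lem:integral}}\label{app:integral}
\begin{proof}
The number $G_\bp(t)$ is the least intercept of a line of slope $t$ that lies above the Lorenz curve of $\bp$. A line lies above the least concave majorant of two curves if and only if it lies above both curves. Hence $G_{\bp\vee\bq}=\max\{G_\bp,G_\bq\}$.

For $0<\epsilon<x\le1$,
\begin{align}
\int_\epsilon^1\big(x(1-t)-[x-t]_+\big)\frac{dt}t=-x\ln x-\epsilon(1-x).
\end{align}
Summing over the non-zero masses $x=p_i$ and letting $\epsilon\to0$ gives the first formula in~\eqref{eq:integral}. The second follows because $G_{\bp\vee\bq}-G_\bp=[G_\bq-G_\bp]_+$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comonotone}}\label{app:comonotone}
\begin{proof}
Let $\pi=\pi_c(\bp,\bq)$, regarded as an ordered PMF, and let $0\le a,b\le n$. We count cells as in~\cite[Lemma~2]{ys}. The non-zero masses $\pi(i,j)$ with $i\le a$ and $j\le b$ are the lengths of the pieces into which the points $P_1,\dots,P_{a-1},Q_1,\dots,Q_{b-1}$ cut the interval $(0,\min\{P_a,Q_b\}]$. There are at most $a+b$ pieces. Therefore
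\begin{align}
G_\pi(t)\ge\min\{P_a,Q_b\}-(a+b)t .
\end{align}
By Lemma~\ref{lem:integral}, we also have $G_{\bp\vee\bq}(t)\ge\max\{P_a,Q_b\}-(a+b)t$. Adding the two bounds and maximizing over $a$ and $b$ gives
\begin{align}\label{eq:split}
G_\pi(t)+G_{\bp\vee\bq}(t)\ge G_\bp(2t)+G_\bq(2t).
\end{align}
Now $t\mapsto G_\bp(2t)$ is the excess function of the PMF obtained by splitting every mass of $\bp$ into two halves. That PMF has entropy $H(\bp)+1$, and the same holds for $\bq$. The lemma follows from~\eqref{eq:split} and the first formula in~\eqref{eq:integral}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:monotone}}\label{app:monotone}
\begin{proof}
By induction, it suffices to treat one measurement. Purify the state by a system $C$. Each outcome has one Kraus operator, so the conditional states of $ABC$ are pure. Thus $\bq^x$ is the spectrum of the conditional state of $C$, and $\bp^x$ is the spectrum of the conditional states of both $A$ and $BC$.

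The conditional states of $C$ average to its initial state. The same is true of $A$ if the measurement is on $B$, and of $BC$ if it is on $A$. By~\eqref{eq:mix}, $\bp\preceq\sum_xr_x\bp^x$ and $\bq\preceq\sum_xr_x\bq^x$. Hence $\sum_xr_x(\bp^x\vee\bq^x)$ is an upper bound of both $\bp$ and $\bq$, and so of $\bp\vee\bq$. Schur-concavity and concavity of $H$ give the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:witness}}\label{app:witness}
\begin{proof}
The hypothesis says that $K^{-1/2}X^\Gamma K^{-1/2}$ has operator norm at most one. This norm is multiplicative, so $X_m=X^{\otimes m}$ and $K_m=K^{\otimes m}$ satisfy $X_m^\Gamma\le K_m$.

Let $\sigma>0$ be a separable state on $A^mB^m$. Then $\sigma^\Gamma$ is a state. The partial transpose preserves $\Tr YY'$ when applied to both factors, and it commutes with multiplication by operators on $A^m$. With $M\triangleq\ln\sigma-\ln K_m+\ln X_m$, inequality~\eqref{eq:lieb} therefore gives
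\begin{align}
\Tr e^M\le\int_0^\infty\Tr\,\sigma^\Gamma(K_m+u)^{-1}X_m^\Gamma(K_m+u)^{-1}du
\le\Tr\,\sigma^\Gamma\int_0^\infty K_m(K_m+u)^{-2}du=1 .
\end{align}
The Gibbs variational principle states that $\Tr\omega(M-\ln\omega)\le\ln\Tr e^M$ for every state $\omega$. Taking $\omega=\rho^{\otimes m}$, we obtain
\begin{align}
D(\rho^{\otimes m}\|\sigma)\ge m\big(\Tr\rho\log X-\Tr\rho_A\log K\big).
\end{align}
If $\sigma$ is singular, mix it with the maximally mixed state with weight $\theta$. This raises the relative entropy by at most $-\log(1-\theta)$, so the same bound follows as $\theta\to0$. Minimizing over $\sigma$ and $m$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hash}}\label{app:hash}
\begin{proof}
Let $\ell\triangleq\lceil\log d\rceil$ and $L\triangleq\ell+1\le\log(4d)$. The main step is to show that
\begin{align}\label{eq:flat}
E_D(\rho)\ge\delta(\bp,\bq)-5\log L-10\qquad\text{if }\rho_A=I/d .
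\end{align}

\noindent\textbf{(Reduction to a flat marginal).}
Assume~\eqref{eq:flat}, and let $\rho_A>0$ be arbitrary. Let $\Lambda_k$ project onto the first $k$ eigenvectors of $\rho_A$, and set $p_{d+1}=0$. As in~\cite{hardy,jp}, Alice measures with the Kraus operators $\sqrt{p_k-p_{k+1}}\,\Lambda_k\rho_A^{-1/2}$. Outcome $k$ has probability $k(p_k-p_{k+1})$ and leaves her with the marginal $\Lambda_k/k$. Her mean entropy afterwards is
\begin{align}
\sum_k(p_k-p_{k+1})\,k\log k=\sum_kp_k\big(k\log k-(k-1)\log(k-1)\big)\ge\sum_kp_k\log k .
\end{align}
By Jensen's inequality, $H(\bp)-\sum_kp_k\log k\le\log\sum_{k\le d}1/k\le\log L$. By Lemma~\ref{lem:monotone}, the mean of $\delta$ after the measurement is therefore at least $\delta(\bp,\bq)-\log L$. Apply~\eqref{eq:flat} to each outcome, in dimension $k\le d$, and use~\eqref{eq:hashing}. This gives the theorem.

It remains to prove~\eqref{eq:flat}. It is trivial for $d=1$, so let $d\ge2$ and $\rho_A=I/d$.

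\smallbreak
\noindent\textbf{(Random measurement).}
Embed $B$ in $b\ge\ell$ qubits, and let $U$ be a Haar-random unitary on them. For $z\in\{0,1\}^{b-k}$, write $k(z)\triangleq k$ and $\mu_z\triangleq2^{k-b}$. For $Y\ge0$ on $AB$, define
\begin{align}
Y^z\triangleq\mu_z^{-1}\langle z|UYU^\dagger|z\rangle ,
\end{align}
which is an operator on $A$ and the last $k$ qubits. Then $Y^z_A=\frac12(Y_A^{z0}+Y_A^{z1})$ for $k\ge1$, and $\mathbb E\,Y_A^z=Y_A$. We also need the second-moment bound familiar from state merging~\cite{how},
\begin{align}\label{eq:second}
\mathbb E\Tr(Y_A^z-Y_A)^2=\mathbb E\Tr(Y_A^z)^2-\Tr Y_A^2\le2^{-k}\Tr Y^2 .
\end{align}
To verify it, put $\nu=2^b$ and $\kappa=2^k$. We have $Y_A^z=(\nu/\kappa)\Tr_B(Y\Theta)$, where $\Theta$ is a uniformly random projector of rank $\kappa$. By unitary invariance, $\mathbb E\,\Theta\otimes\Theta$ is a linear combination of the identity and the swap, with coefficients fixed by $(\Tr\Theta)^2=\kappa^2$ and $\Tr\Theta^2=\kappa$. This gives
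\begin{align}
\mathbb E\Tr(Y_A^z)^2=\frac{\nu^2-\nu/\kappa}{\nu^2-1}\Tr Y_A^2+\frac{\nu^2-\nu\kappa}{\kappa(\nu^2-1)}\Tr Y^2,
\end{align}
and~\eqref{eq:second} follows.

\smallbreak
\noindent\textbf{(The protocol).}
Alice's stopping rule is Cuculescu's construction~\cite{cuculescu} for the matrix martingale $\rho_A^z$. We define projectors $\Pi_z\le R_z$ on $A$ for all $z$ with $0\le k(z)\le\ell$. If $k(z)=\ell$, let $R_z=I$. If $k(z)\ge1$, let $\Pi_z$ be the spectral projector of $R_z\rho_A^zR_z$ for the eigenvalues larger than $L/d$, and let $R_{z0}=R_{z1}=R_z-\Pi_z$. If $k(z)=0$, let $\Pi_z=R_z$.

Bob applies $U$ and measures the first $b-\ell$ qubits. When the string announced so far is $z$, with $k(z)\ge1$, Alice measures $\{\Pi_z,I-\Pi_z\}$. On the first outcome the protocol stops. On the second, Bob measures one more qubit. The protocol also stops when no qubit is left. For fixed $U$, this is a local protocol.

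The projectors $\Pi_z$ along one run are mutually orthogonal. Hence, with $\omega^z\triangleq\Pi_z\rho^z\Pi_z$, the protocol stops at $z$ with probability $\mu_z\Tr\omega^z$, in the state $\hat\omega^z\triangleq\omega^z/\Tr\omega^z$. Note that $\sum_z\mu_z\Tr\omega^z=1$ and $\sum_z\mu_z=L$. Moreover,
\begin{align}\label{eq:stop}
\omega_A^z\ge\frac Ld\,\Pi_z\quad\text{if }k(z)\ge1,\qquad\qquad
\omega_A^z\le\frac{2L}d\,\Pi_z\quad\text{if }k(z)<\ell .
\end{align}
The first bound holds by the definition of $\Pi_z$. For the second, let $z'$ be $z$ without its last bit. Then $\rho_A^z\le2\rho_A^{z'}$ and $R_z\rho_A^{z'}R_z\le(L/d)R_z$, and we use $\Pi_z\le R_z$.

Let $\bar S_A$, $\bar S_{AB}$ and $\bar k$ be the means of $S(\hat\omega_A^z)$, $S(\hat\omega^z)$ and $k(z)$ over $U$ and the stopping string $z$. By~\eqref{eq:hashing},
\begin{align}\label{eq:yield}
E_D(\rho)\ge\bar S_A-\bar S_{AB}.
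\end{align}

\noindent\textbf{(The local entropy stays large).}
We bound $\mathbb E\sum_z\mu_z\Tr(\omega_A^z)^2$. By~\eqref{eq:second} with $Y=\rho$, the strings with $k(z)=\ell$ contribute at most $1/d+2^{-\ell}\le2/d$. By~\eqref{eq:stop}, the others contribute at most $2L/d$. The total is at most $4L/d$. Now
\begin{align}
S(\hat\omega_A^z)\ge-\log\Tr(\hat\omega_A^z)^2=-\log\frac{\Tr(\omega_A^z)^2}{\Tr\omega^z}-\log\frac1{\Tr\omega^z}.
\end{align}
The two fractions have means at most $4L/d$ and $L$, respectively. By Jensen's inequality,
\begin{align}\label{eq:SA}
\bar S_A\ge\log d-2\log L-2 .
\end{align}

\noindent\textbf{(The global entropy becomes small).}
For $1\le k\le\ell$, let $Y_k$ be the part of the spectral decomposition of $\rho$ with eigenvalues below $2^k/(dL)$. Then $\rho-Y_k$ has rank at most $dL2^{-k}$. For $k=k(z)\ge1$, let $\beta_z\triangleq\Tr(\Pi_zY_k^z)/\Tr\omega^z$. The state $\hat\omega^z$ is a mixture, with weights $1-\beta_z$ and $\beta_z$, of a state of rank at most $dL2^{-k}$ and a state of rank at most $d2^k$. Hence
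\begin{align}\label{eq:SABz}
S(\hat\omega^z)\le1+(1-\beta_z)\log(dL2^{-k})+\beta_z\log(d2^k)\le1+\log(dL)-k+2\ell\beta_z .
\end{align}
If $k(z)=0$, then $S(\hat\omega^z)\le\log d$, so~\eqref{eq:SABz} holds with $\beta_z\triangleq0$.

To bound the mean $\bar\beta$ of $\beta_z$, let $\Delta_z\triangleq(Y_k^z)_A-(Y_k)_A$. Using $(Y_k)_A\le I/d$, the Cauchy--Schwarz inequality, and~\eqref{eq:stop},
\begin{align}
\Tr\Pi_z(Y_k^z)_A\le\frac1d\Tr\Pi_z+\Tr\Pi_z\Delta_z
\le\frac2d\Tr\Pi_z+\frac d4\Tr\Delta_z^2
\le\frac2L\Tr\omega^z+\frac d4\Tr\Delta_z^2 .
\end{align}
Multiply by $\mu_z$, sum over all $z$ with $k(z)\ge1$, and average over $U$. By~\eqref{eq:second},
\begin{align}
\bar\beta\le\frac2L+\frac d4\sum_{k=1}^\ell2^{-k}\Tr Y_k^2
\le\frac2L+\frac14\sum_jq_j\sum_{k:\ dq_j2^{-k}<1/L}dq_j2^{-k}\le\frac5{2L},
\end{align}
because each inner sum is a geometric series bounded by $2/L$. With~\eqref{eq:SABz}, this gives
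\begin{align}\label{eq:SAB}
\bar S_{AB}\le\log d+\log L+6-\bar k .
\end{align}

\noindent\textbf{(Many qubits remain).}
In the state $\hat\omega^z$, Bob holds $k(z)$ qubits. By Theorem~\ref{thm:cost} and~\eqref{eq:chain},
\begin{align}
k(z)\ge S(\hat\omega_A^z)-H\big(\lambda(\hat\omega_A^z)\vee\lambda(\hat\omega^z)\big).
\end{align}
Averaging and applying Lemma~\ref{lem:monotone}, we obtain $\bar k\ge\bar S_A-H(\bp\vee\bq)$. Together with~\eqref{eq:yield}, \eqref{eq:SAB} and~\eqref{eq:SA}, this yields
\begin{align}
E_D(\rho)\ge2\bar S_A-\log d-\log L-6-H(\bp\vee\bq)\ge\log d-H(\bp\vee\bq)-5\log L-10 .
\end{align}
Since $H(\bp)=\log d$, this is~\eqref{eq:flat}.
\end{proof}

\end{document}
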